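# On the Exponential Cost of Approaching Stationary Points of Generalized Semi-Infinite Min-Max Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to a constant factor in the exponent, how many inner maximizations are needed to come near an $\epsilon$-stationary point of a generalized semi-infinite min-max problem. We assume that the inner problem is uniformly calm and that the data have bounded Lipschitz gradients in the outer variable, with all constants normalized to one. With $r\ge1$ constraints coupling the inner and outer variables, the worst-case number of oracle calls, over all dimensions, is $(r+1)^{\Theta(1/\epsilon^2)}$. For ordinary min-max problems it is $O(\epsilon^{-4})$. The upper bound is attained by a deterministic algorithm. The lower bound holds for randomized algorithms that can globally maximize every augmented Lagrangian of the inner problem, and for smooth data satisfying the Mangasarian-Fromovitz condition. Hence no conversion into ordinary min-max problems that works through this oracle can preserve near-stationarity at polynomial cost. A uniform version of the stability hypothesis of Polak and Royset restores a polynomial bound for fixed $r$. For explicitly given problems with one coupling constraint, we prove a matching bound on running time under the exponential time hypothesis.

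## 1 Introduction

This paper concerns the problem

**P**
$$\min_{x\in\mathbb R^n}\psi(x),\qquad \psi(x)\triangleq\max_{y\in Z(x)}\phi(x,y),\tag{1.1}$$

where

$$Z(x)\triangleq\{y\in Y\mid f(x,y)\le0\},\qquad Y\triangleq\{y\in\mathbb R^m\mid g(y)\le0\}.\tag{1.2}$$

Here $\phi$ is real-valued, and $f$ has $r$ components $f^1,\dots,f^r$, which we call the *coupling constraints*. When $r=0$, **P** is an *ordinary* semi-infinite min-max problem. When $r\ge1$, it is a *generalized* one. Generalized problems model robust design in which the uncertainty set depends on the design, including first-order approximations of structural reliability [13, 17].

A recurring aim in the literature is to reduce generalized problems to ordinary ones. Weber [20] obtained a reduction under linear independence of the inner constraint gradients. Royset, Polak and Der Kiureghian [15] removed the coupling constraints with a nonsmooth exact penalty. This requires only calmness, but it produces a min-max-min problem. Polak and Royset [13] used Rockafellar's augmented Lagrangian [14] instead, and obtained an ordinary problem in which the multipliers are additional outer variables. They need the inner problem to be stable of degree 2, which fails, for example, when two inner maximizers have no multiplier in common (see [7]). Other methods treat convex inner problems [17] or seek global solutions [11].

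These results leave open whether the additional hypotheses are a shortcoming of the methods. If inner maximizations can be carried out, is it harder to approach a stationary point of a generalized problem than of an ordinary one?

We show that it is exponentially harder, even with one coupling constraint. Under uniform calmness and normalized smoothness bounds, the number of oracle calls needed to come within unit distance of an $\epsilon$-stationary point is as follows.

| Problem class | Oracle calls, independent of $n$ and $m$ |
|---|---|
| Ordinary ($r=0$) | $O(\epsilon^{-4})$ |
| Generalized and uniformly stable in the sense of Theorem 3.4 | $O(\epsilon^{-2r-4})$ for fixed $r$ |
| Generalized, $r\ge1$ | $(r+1)^{\Theta(1/\epsilon^2)}$ |

The first line is the known rate for weakly convex functions [6]. The last line is our main result.

The closest earlier result is due to Kornowski and Shamir [10]. They proved that, for Lipschitz functions and local oracles, near-stationarity requires a number of calls exponential in the dimension, even for constant $\epsilon$. Their theorem does not apply here, because each inner maximization gives a global lower bound on $\psi$. Indeed, we obtain a bound that is independent of the dimension. We borrow from [10] the plan of hiding a narrow descent channel behind a one-dimensional search. Our construction must, in addition, keep the channel hidden from global inner maximizations. Our upper bound combines the perceptron argument [12] with an enumeration of guesses, a device used for clustering in [2].

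For min-max problems with coupled constraints, global solution is NP-hard [19], and bounds on stationarity residuals are known when the inner problem is concave [4]. The lower bounds in [3, 5] concern first-order equilibria of two players who cannot solve their problems globally. The hardness of *testing* stationarity of piecewise affine functions is studied in [18, 21]. Our reduction from satisfiability is related to those in [18], and to the use of homogeneity in [1].

Section 2 defines the model and states the main theorem. Section 3 gives the algorithms, and Section 4 proves the lower bound. Section 5 treats conversions and explicitly given examples.

## 2 Stationarity and Oracle Complexity

Throughout, $\|\cdot\|$ is the Euclidean norm and $\hat Y(x)\triangleq\arg\max_{y\in Z(x)}\phi(x,y)$.

**Assumption 2.1.** There are known positive constants $\Delta,\pi,L,\rho$ for which the following hold.

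(i) The functions $\phi,f,g$ are continuously differentiable, $Y$ is compact, $Z(x)\neq\emptyset$ for all $x$, and $\psi(0)-\inf\psi\le\Delta$.

(ii) The functions $a^0\triangleq\phi$ and $a^k\triangleq\phi-\pi f^k$, $k=1,\dots,r$, satisfy
$$\min_{0\le k\le r}a^k(x,y)\le\psi(x)\qquad\text{for all }x\in\mathbb R^n,\ y\in Y.\tag{2.1a}$$

(iii) For all $k$ and all $y\in Y$, the gradient $\nabla_xa^k(\cdot,y)$ is bounded in norm by $L$ and is Lipschitz with constant $\rho$. □

The left side of (2.1a) equals $\phi-\pi\|f_+\|_\infty$. Thus (ii) says that the nonsmooth penalty is exact with one parameter for all $x$. This is what we mean by *uniform calmness*. Since $\min_ka^k=\phi$ on $Z(x)$, we have

$$\psi(x)=\max_{y\in Y}\min_{0\le k\le r}a^k(x,y),\tag{2.1b}$$

and so $\psi$ is $L$-Lipschitz. We assume no concavity, no uniqueness of maximizers and no second-order condition.

For $y\in\hat Y(x)$, let $A(x,y)$ be the set of $\alpha\ge0$ for which some $\beta\ge0$ satisfies

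$$\nabla_y\phi(x,y)-f_y(x,y)^T\alpha-g_y(y)^T\beta=0,\qquad\alpha^Tf(x,y)+\beta^Tg(y)=0.\tag{2.2a}$$

Let

$$G\psi(x)\triangleq\operatorname{conv}\{\nabla_x\phi(x,y)-f_x(x,y)^T\alpha\mid y\in\hat Y(x),\ \alpha\in A(x,y)\}.\tag{2.2b}$$

**Definition 2.2.** A point $x$ is *$\epsilon$-stationary* if
$$\limsup_{x'\to x}\frac{\psi(x)-\psi(x')}{\|x-x'\|}\le\epsilon.$$
It is *$\epsilon$-critical* if $\operatorname{dist}(0,G\psi(x))\le\epsilon$. □

For $\epsilon=0$, criticality is the optimality condition of Rückmann and Shapiro [16], in the form used in [13]. It is the weaker notion. Indeed, if the Mangasarian-Fromovitz constraint qualification (MFCQ) holds at every $y\in\hat Y(x)$, then $G\psi(x)$ contains the Clarke generalized gradient of $\psi$ at $x$ [8]. In that case an $\epsilon$-stationary point is $\epsilon$-critical. We prove the upper bound for the stronger notion and the lower bound for both.

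**Definition 2.3.** An algorithm knows $n,m,r,g$ and the constants in Assumption 2.1. It learns about $\phi$ and $f$ through two kinds of oracle calls.

**(E)** Given $(x,y)$, the oracle returns the values and all existing derivatives of $\phi$ and $f$ at $(x,y)$.

**(M)** Given $x$ and a nondecreasing lower semicontinuous function $\Pi:\mathbb R^r\to\mathbb R\cup\{+\infty\}$ with $\Pi(0)<\infty$, the oracle returns the set of global maximizers of $\phi(x,\cdot)-\Pi(f(x,\cdot))$ over $Y$.

Let $T(r,\epsilon)$ be the least number of calls with which a randomized algorithm can return, with probability at least $2/3$, a point within distance $1$ of an $\epsilon$-stationary point. The guarantee must hold for every problem with $r$ coupling constraints, in any dimensions, that satisfies Assumption 2.1 with $\Delta=\pi=L=\rho=1$. □

Calls of type (M) include the inner problem itself, for which $\Pi$ is the indicator function of the nonpositive orthant. They also include the penalized problems of [15] and the augmented Lagrangians of [13], with arbitrary multipliers and penalty parameters.

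**Theorem 2.4.** *There are absolute constants $c>0$ and $\epsilon_0\in(0,1]$ such that, for all $\epsilon\in(0,\epsilon_0]$ and $r\ge1$,*

$$T(0,\epsilon)\le650\,\epsilon^{-4},\qquad(r+1)^{c/\epsilon^2}\le T(r,\epsilon)\le(r+1)^{69/\epsilon^2}.\tag{2.3}$$

*The upper bounds are attained by a deterministic algorithm. The lower bound already holds for problems with $C^\infty$ data, $m=1$ and $n=O(r/\epsilon^2)$ that satisfy the MFCQ at every $y\in Z(x)$, for all $x$. It also holds with "$\epsilon$-critical" in place of "$\epsilon$-stationary".* □

The constants $c$ and $\epsilon_0$ that our proof gives are very small, and we have not tried to improve them.

## 3 Algorithms and Upper Bounds

Fix a tolerance $\epsilon>0$ and a distance $\delta>0$, and let

$$R\triangleq\min\Big\{\delta,\frac{\epsilon}{2\rho}\Big\},\qquad\gamma\triangleq\frac{\epsilon R}{8L^2},\qquad H\triangleq\Big\lceil\frac{64L^2}{\epsilon^2}\Big\rceil.\tag{3.1}$$

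By (2.1a), each inner maximizer provides $r+1$ gradients, one of which leads toward any given nearby point that is substantially better. We do not know which one, so we follow all of them.

**Algorithm 3.1.**

**Step 0.** Set $x_0=0$ and $i=0$.

**Step 1.** Set $S_0=\{x_i\}$ and $j=0$.

**Step 2.** For each $w\in S_j$, compute one point $y(w)\in\hat Y(w)$, the value $\psi(w)$, and the gradients $\nabla_xa^k(w,y(w))$. If some $w\in S_j$ satisfies $\psi(w)\le\psi(x_i)-\epsilon R/2$, set $x_{i+1}=w$, increase $i$ by one, and go to Step 1.

**Step 3.** If $j=H-1$, stop and return $x_i$. Otherwise set
$$S_{j+1}=\{w-\gamma\nabla_xa^k(w,y(w))\mid w\in S_j,\ 0\le k\le r\},$$
increase $j$ by one, and go to Step 2. □

**Lemma 3.2.** *Let $a:\mathbb R^n\to\mathbb R$ have a gradient that is bounded by $L$ and is $\rho$-Lipschitz. If $\|w-x^*\|\le R$ and $a(w)-a(x^*)>3\epsilon R/8$, then*

$$\|w-\gamma\nabla a(w)-x^*\|^2<\|w-x^*\|^2-R^2/H.\tag{3.2}$$

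**Proof.** Since $\rho R^2/2\le\epsilon R/4$, we have
$$\langle\nabla a(w),w-x^*\rangle\ge a(w)-a(x^*)-\rho R^2/2>\epsilon R/8.$$
The squared distance therefore decreases by more than $\gamma\epsilon R/4-\gamma^2L^2=\epsilon^2R^2/(64L^2)\ge R^2/H$. □

**Theorem 3.3.** *Suppose that Assumption 2.1 holds. Then Algorithm 3.1 stops after at most*

$$2\Big(1+\frac{2\Delta}{\epsilon R}\Big)\sum_{j=0}^{H-1}(r+1)^j\tag{3.3a}$$

*oracle calls. Its output $\hat x$ lies within distance $\delta$ of an $\epsilon$-stationary point, and*

$$\psi(x)>\psi(\hat x)-\epsilon R\qquad\text{whenever }\|x-\hat x\|\le R.\tag{3.3b}$$

**Proof.** Each return to Step 1 lowers $\psi$ by at least $\epsilon R/2$. Each point of $S_j$ costs two calls, and $|S_j|\le(r+1)^j$. This gives (3.3a).

Suppose that some $x^*$ with $\|x^*-\hat x\|\le R$ satisfies $\psi(x^*)\le\psi(\hat x)-\epsilon R$. Consider the last pass of the algorithm, and let $w\in S_j$ satisfy $\|w-x^*\|\le R$. Put $y=y(w)$. By (2.1a), there is a $k$ with $a^k(x^*,y)\le\psi(x^*)$. Since $f(w,y)\le0$ and the test in Step 2 failed,

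$$a^k(w,y)\ge\phi(w,y)=\psi(w)>\psi(\hat x)-\epsilon R/2\ge a^k(x^*,y)+\epsilon R/2.\tag{3.3c}$$

Thus Lemma 3.2 applies to $a^k(\cdot,y)$. Starting from $w=\hat x$ and repeating this argument for $j=0,\dots,H-1$, we obtain a point whose squared distance to $x^*$ is negative. This contradiction proves (3.3b).

Let $x'$ minimize $\psi+\epsilon\|\cdot-\hat x\|$ over the closed ball of radius $R$ about $\hat x$. Then $\psi(x')+\epsilon\|x'-\hat x\|\le\psi(\hat x)$, so (3.3b) gives $\|x'-\hat x\|<R$. Hence $x'$ is an unconstrained local minimizer of this function. By the triangle inequality, $\psi(x)\ge\psi(x')-\epsilon\|x-x'\|$ for all $x$ near $x'$, and so $x'$ is $\epsilon$-stationary. □

Suppose that $\delta$ and the constants in Assumption 2.1 equal one, and that $\epsilon\le1$. Then $R=\epsilon/2$ and $H\le65/\epsilon^2$. The factor in front of the sum in (3.3a) is at most $10/\epsilon^2\le2^{4/\epsilon^2}$. The sum equals $H$ if $r=0$, and is at most $(r+1)^H$ otherwise. This proves the upper bounds in (2.3).

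We next show what the hypothesis of [13] gains. For $\nu>0$ and $\eta\in\mathbb R^r$, let

$$\bar\phi(x,\eta,y)\triangleq\phi(x,y)-\frac1{2\nu}\sum_{k=1}^r\big[(\nu f^k(x,y)+\eta^k)_+^2-(\eta^k)^2\big],\qquad\bar\psi(x,\eta)\triangleq\max_{y\in Y}\bar\phi(x,\eta,y).\tag{3.4}$$

One always has $\bar\psi(x,\eta)\ge\psi(x)$. Stability of degree 2 at $x$ is equivalent to equality for some $\eta$ and $\nu$ [13, 14]. We take this property to hold uniformly in $x$.

**Theorem 3.4.** *Suppose that Assumption 2.1(i) holds and that, for known $\nu$ and $\Lambda$,*
$$\psi(x)=\min_{\|\eta\|\le\Lambda}\bar\psi(x,\eta)\qquad\text{for all }x.$$
*Suppose also that, for $y\in Y$ and $\|\eta\|\le\Lambda$, the function $\bar\phi$ is $L$-Lipschitz in $x$ and in $\eta$, and $\nabla_x\bar\phi$ is $\rho$-Lipschitz in $x$. Then a point within distance $\delta$ of an $\epsilon$-stationary point can be found with at most*

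$$2\Big(1+\frac{2\Delta}{\epsilon R}\Big)\Big[1+H\Big(1+\frac{16L\Lambda}{\epsilon R}\Big)^r\Big]\tag{3.5}$$

*oracle calls.*

**Proof.** The ball $\|\eta\|\le\Lambda$ has an $\epsilon R/(8L)$-net with at most $(1+16L\Lambda/(\epsilon R))^r$ points. At $x_i$, compute $\psi(x_i)$. For each $\eta$ in the net, start from $w=x_i$ and take $H$ steps
$$w\mapsto w-\gamma\nabla_x\bar\phi(w,\eta,y),$$
where $y$ maximizes $\bar\phi(w,\eta,\cdot)$ over $Y$. If $\bar\psi(w,\eta)\le\psi(x_i)-\epsilon R/2$ is ever observed, set $x_{i+1}=w$; this lowers $\psi$ by at least $\epsilon R/2$. If it is never observed, return $x_i$. The number of calls is at most (3.5).

Suppose that the output $\hat x$ violates (3.3b) at a point $x^*$. Some $\eta$ in the net then satisfies
$$\bar\psi(x^*,\eta)\le\psi(x^*)+\epsilon R/8\le\psi(\hat x)-7\epsilon R/8.$$
At each step for this $\eta$, we have $\bar\phi(w,\eta,y)-\bar\phi(x^*,\eta,y)>3\epsilon R/8$. Applying Lemma 3.2 $H$ times gives a contradiction. Thus (3.3b) holds. Since $\psi$ is $L$-Lipschitz, the last paragraph of the proof of Theorem 3.3 applies. □

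## 4 The Lower Bound

Fix $r\ge1$. We first realize certain piecewise affine functions as functions $\psi$ with smooth data. We then construct a hard family of them.

### 4.1 Problems defined by lists

A *list* is a finite sequence of *slots*. Slot $j$ holds affine functions $\ell_j^0,\dots,\ell_j^r$ on $\mathbb R^n$, called its *pieces*. Each slot is declared to be *plain* or a *fork*. In a plain slot all pieces are the same function.

Let $K>0$ bound $\|\nabla\ell\|$ and $|\ell(0)|$ for all pieces $\ell$, and let $b(x)\triangleq3K(1+\|x\|^2)^{1/2}$. Then any two pieces differ at $x$ by less than $b(x)$.

Let $Y\subset\mathbb R$ be the union of the intervals $[4j,4j+1]$ for plain slots and $[4j,4j+2]$ for forks. Let $g$ be the monic polynomial with a simple root at each endpoint and no other roots. For $y=4j+s$ in the interval of slot $j$, define

$$\phi(x,y)\triangleq\ell_j^0(x)-s\,b(x),\qquad f^k(x,y)\triangleq\ell_j^0(x)-\ell_j^k(x)-s\,b(x).\tag{4.1a}$$

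Extend these formulas to all $y\in\mathbb R$ by multiplying them by a smooth cutoff in $s$ that equals one near $[0,2]$ and is supported in $(-1,3)$. The data are then $C^\infty$, and a call of type (E) reveals the contents of at most one slot.

The *value* of slot $j$ at $x$ is $\min_k\ell_j^k(x)$. A slot is *active* at $x$ if no slot has a larger value. A piece is *active* if it attains the value of an active slot to which it belongs.

**Lemma 4.1.** *The problem defined by a list has the following properties.*

**(a)** *$\psi(x)=\max_j\min_k\ell_j^k(x)$, and the MFCQ holds at every $y\in Z(x)$. Assumption 2.1(ii) and (iii) hold with $\pi=1$, $L=7K$ and $\rho=6K$.*

**(b)** *Suppose that $d\ne0$ satisfies $\langle\nabla\ell,d\rangle\le-\mu\|d\|$ for all pieces $\ell$ active at $x$. If $0\le\epsilon<\mu$, then $x$ is neither $\epsilon$-stationary nor $\epsilon$-critical.*

**(c)** *Consider two lists with the same $K$ and the same slot types. Suppose that they differ only in plain slots that are inactive at $x$ in both lists. Then every call of type (M) at $x$ has the same answer for both.*

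**Proof.** (a) In slot $j$, the feasible points are those with

$$s\ge s_j(x)\triangleq\frac{\ell_j^0(x)-\min_k\ell_j^k(x)}{b(x)}\in[0,1).\tag{4.1b}$$

The maximum of $\phi$ over these points is attained only at $s_j(x)$, and it equals the value of the slot. This gives the formula for $\psi$.

Away from the right endpoint of the interval, increasing $s$ strictly decreases every active constraint to first order. At the right endpoint only $g$ is active, and $g'\ne0$. Hence the MFCQ holds.

With $\pi=1$ we have $a^0=\ell_j^0-sb$ and $a^k=\ell_j^k$ for $k\ge1$, which gives (2.1a). The bounds on $L$ and $\rho$ follow from $0\le s\le2$, $\|\nabla b\|\le3K$ and $\|\nabla^2b\|\le3K$.

(b) By (a), the directional derivative of $\psi$ at $x$ along $d$ is at most $-\mu\|d\|$. So $x$ is not $\epsilon$-stationary.

Let $y=4j+s\in\hat Y(x)$ and $\alpha\in A(x,y)$. Then slot $j$ is active and $s=s_j(x)$. Put $\alpha^0\triangleq1-\sum_{k\ge1}\alpha^k$. Condition (2.2a) gives $b(x)\alpha^0=-\beta g'(y)$. The right side is zero if $s>0$, and nonnegative if $s=0$. Hence $\alpha^0\ge0$ and $\alpha^0s=0$, and therefore

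$$\nabla_x\phi-f_x^T\alpha=\alpha^0(\nabla\ell_j^0-s\nabla b)+\sum_{k\ge1}\alpha^k\nabla\ell_j^k=\sum_{k=0}^r\alpha^k\nabla\ell_j^k.\tag{4.1c}$$

If $\alpha^0>0$, then $s=0$ and $\ell_j^0$ is active. If $\alpha^k>0$ for some $k\ge1$, then $f^k(x,y)=0$ and $\ell_j^k$ is active. Thus $G\psi(x)$ lies in the convex hull of the gradients of the active pieces. Every element of this hull has norm at least $\mu$.

(c) Write $b=b(x)$, and let
$$W\triangleq\max_{0\le s\le1}\{-sb-\Pi(-sb,\dots,-sb)\},$$
which is finite. On a plain slot, the maximum of $\phi-\Pi(f)$ is the value of the slot plus $W$.

On a fork, take $s=s_j(x)+s'$ with $s'\in[0,1]$. Then $\phi=\min_k\ell_j^k(x)-s'b$, and $f^k\le-s'b$ for all $k$. Since $\Pi$ is nondecreasing, the maximum on a fork is at least the value of the slot plus $W$.

The maximum over $Y$ is therefore at least $\psi(x)+W$, and an inactive plain slot contains no maximizer. For both lists, the answer is the set of maximizers over the slots in which they agree. □

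### 4.2 The hard family

Let $q\triangleq r+1$, and let $D$ be an integer with $q^{D/25}\ge4$. Set

$$N\triangleq\lfloor q^{D/25}/4\rfloor,\quad M\triangleq4N,\quad\lambda\triangleq\frac1{32NM},\quad\tau\triangleq\frac{\lambda^N}{24},\quad\kappa\triangleq10^{-3}.\tag{4.2}$$

The outer variable is $x=(t,z,u)\in\mathbb R\times\mathbb R^{qD}\times\mathbb R$. The components of $z$ are $z^{ik}$, with $1\le i\le D$ and $0\le k\le r$. For a word $\omega\in\{0,\dots,r\}^D$, let $e_\omega\in\mathbb R^{qD}$ have $e_\omega^{ik}=1$ if $k=\omega_i$, and $e_\omega^{ik}=0$ otherwise. Thus $\|e_\omega\|=\sqrt D$. Fix a finite set $V$ of unit vectors such that

$$\max_{v\in V}\langle v,z\rangle\ge0.99\|z\|\qquad\text{for all }z.\tag{4.3}$$

For $1\le l\le N$ and $\zeta\in\{1,\dots,M\}^l$, let

$$u_\zeta\triangleq\sum_{i=1}^l\zeta_i\lambda^i,\qquad h_\zeta(u)\triangleq(2-l/N)\,|u-u_\zeta|-\theta_l,\tag{4.4}$$

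where $\theta_l\triangleq4M\lambda^{l+1}$ for $l<N$ and $\theta_N\triangleq0$. For a given $\xi\in\{1,\dots,M\}^N$, we write $u_l$ and $h_l$ for the objects (4.4) that belong to its prefix of length $l$.

**Lemma 4.2.** **(a)** *$h_l(u_N)\le0$ for all $l$, and $h_N(u)=|u-u_N|$.*

**(b)** *If $|u-u_l|\ge\lambda^l/2$, then $h_l(u)\ge\lambda^N/4$, and $h_j(u)<h_l(u)$ for all $j>l$.*

**Proof.** For $j>l$ we have $|u_j-u_l|\le2M\lambda^{l+1}$. This gives (a). For (b), note that $4M\lambda=1/(8N)$. Hence $h_l(u)\ge\lambda^l/2-\lambda^l/(8N)\ge\lambda^N/4$, and

$$h_l(u)-h_j(u)\ge\frac{|u-u_l|}N-8M\lambda^{l+1}\ge\frac{\lambda^l}{4N}>0.\qquad\square$$

All our lists have the same slots. Three groups of slots have fixed contents:

- **(A)** one plain slot with the constant $-102$;
- **(B)** for each $i$, a fork with the pieces $99t-z^{ik}$, $k=0,\dots,r$;
- **(C)** plain slots $\pm z^{ik}-101t$ for all $i,k$, and $\langle v,z\rangle/\sqrt D-101t$ for all $v\in V$.

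The remaining slots are plain. Each is either *on*, in which case it holds the function shown, or *off*, in which case it holds the constant $-103$.

- **(G)** For each $v\in V$, the *gate* $\langle v,z\rangle/\sqrt D-97t$.
- **(S)** For each word $\omega$, each pair $i,k$ and each sign, the function $\tau+\kappa\big[\pm(z^{ik}-100t\,e_\omega^{ik})-t\big]$.
- **(U)** For each $\zeta$ of length at most $N$, the two affine functions whose maximum is $h_\zeta(u)-t$.

All pieces have gradients of norm at most $102$, and we take $K=103$.

For a word $\sigma$ and $\xi\in\{1,\dots,M\}^N$, define the **hard list** $I(\sigma,\xi)$ as follows:

- the gate $v$ is on if and only if $\langle v,e_\sigma\rangle\le0.96\sqrt D$;
- a slot in (S) is on if and only if $\omega=\sigma$;
- a slot in (U) is on if and only if $\zeta$ is a prefix of $\xi$.

For $1\le l\le N$, define the **reference list** $J_l(\xi)$ as follows. All gates are on, and all slots in (S) are off. A slot in (U) is on if and only if $\zeta$ is a prefix of $\xi$ of length at most $l$. Thus $J_l(\xi)$ depends only on $\xi_1,\dots,\xi_l$.

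The groups play the following roles. To make $\psi$ negative, one must take $t>0$ and choose one large coordinate in each block of $z$. The gates then reject every choice that is far from $\sigma$. The slots (S) remove the critical point that would otherwise sit at the apex $(0,0,u_N)$. They reveal $\sigma$ there, so the slots (U) hide the apex.

### 4.3 The critical points of a hard list

**Lemma 4.3.** *Consider the list $I(\sigma,\xi)$. At every $x$ with $\psi(x)>-102$, the hypothesis of Lemma 4.1(b) holds with $\mu=\kappa/(2200\sqrt D)$.*

**Proof.** Let $p\triangleq\psi(x)$. Slot (A) and the slots that are off are inactive. Call a piece $99t-z^{ik}$ *wrong* if $k\ne\sigma_i$.

*Case 1: no wrong piece is active.* Take $d=(1,100e_\sigma,0)$. Along $d$, the pieces $99t-z^{i\sigma_i}$, the pieces in (C), the gates that are on, and the pieces in (U) that are on all have derivative at most $-1$. The pieces in (S) that are on have derivative $-\kappa$. Since $\|d\|\le101\sqrt D$, the claim follows.

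*Case 2: a wrong piece $99t-z^{ik}$ is active.* Then $p=99t-z^{ik}$ and $z^{ik}\ge z^{i\sigma_i}$. Let $E\triangleq\|z-100t\,e_\sigma\|_\infty-t$. Looking at the coordinates $(i,\sigma_i)$ and $(i,k)$, we find

$$E\ge99t-z^{i\sigma_i}\ge p,\qquad E\ge\tfrac12\big[z^{ik}+(100t-z^{i\sigma_i})\big]-t\ge49t.\tag{4.5a}$$

The slots (S) give $p\ge\tau+\kappa E$. By (4.5a), it follows that

$$\tau\le(1-\kappa)p,\qquad p>0,\qquad t\le21p.\tag{4.5b}$$

The slots (C) give $-101t\le p$ and $0.99\|z\|/\sqrt D\le p+101t\le2122p$. The slots (U) give $|u-u_N|\le p+t\le22p$. Hence $d\triangleq(0,0,u_N)-x$ satisfies

$$\|d\|\le(21+2144\sqrt D+22)\,p\le2200\sqrt D\,p.\tag{4.5c}$$

For an active piece $\ell$, we have $\langle\nabla\ell,d\rangle=\ell(0,0,u_N)-p$. The number $\ell(0,0,u_N)$ is zero in groups (B), (C) and (G). It is at most zero in (U), by Lemma 4.2(a), and it equals $\tau$ in (S). By (4.5b), $\langle\nabla\ell,d\rangle\le-\kappa p$ in every case. In particular $d\neq0$, and (4.5c) completes the proof. □

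### 4.4 Indistinguishability

Say that $z$ is *aligned* with a word $\sigma$ if $z\ne0$ and
$$\Big\|\frac z{\|z\|}-\frac{e_\sigma}{\sqrt D}\Big\|^2\le0.18.$$

**Lemma 4.4.** *A fixed vector $z$ is aligned with a uniformly random word $\sigma$ with probability at most $q^{-D/25}$.*

**Proof.** We may assume that $z$ is aligned with some word $\omega$. If it is also aligned with $\sigma$, then $\|e_\sigma-e_\omega\|^2\le0.72D$. The number $X$ of positions in which $\sigma$ and $\omega$ agree is then at least $0.64D$.

We have $\mathbb E[q^X]=(2-1/q)^D$. Moreover $2-1/q\le q^{0.6}$: this is checked directly for $q=2,3$, and $q^{0.6}>2$ for $q\ge4$. Markov's inequality gives the bound $q^{0.6D-0.64D}$. □

**Lemma 4.5.** *Let $x=(t,z,u)$ and $1\le l\le N$. Suppose that $z$ is not aligned with $\sigma$ and that $|u-u_l|\ge\lambda^l/2$. Then the lists $I(\sigma,\xi)$ and $J_l(\xi)$ have the same value $\psi(x)$, and this value is positive. The slots in which the two lists differ are inactive at $x$ in both.*

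**Proof.** Let $p$ be the value of $\psi(x)$ for $J_l(\xi)$. By (B), each block of $z$ has a coordinate that is at least $99t-p$. Hence $\|z\|/\sqrt D\ge99t-p$. All gates are on, so (4.3) gives

$$p\ge0.99(99t-p)-97t,\qquad\text{that is,}\qquad1.99p\ge1.01t.\tag{4.6a}$$

By (C), $p\ge-101t$. Together, these inequalities imply $p\ge0$ and $|t|\le2p$. Using (C) again, and then (U) with Lemma 4.2(b), we obtain

$$\|z\|_\infty\le203p,\qquad\lambda^N/4\le h_l(u)\le p+t\le3p.\tag{4.6b}$$

In particular, $p\ge2\tau>0$.

The lists differ in three kinds of slots. We show that each has value less than $p$ when it is on. This is also true when it is off.

First, a slot in (S) has value at most $\tau+\kappa(203+200+2)p\le0.905p$.

Second, a slot in (U) that belongs to a prefix of length $j>l$ has value at most $h_j(u)-t<h_l(u)-t\le p$.

Third, consider a gate $v$ with $\langle v,e_\sigma\rangle>0.96\sqrt D$, and suppose that its value is $p$. If $z=0$, then $p=-97t$, so $t<0$ and $-101t>p$, which is impossible. Hence $z\neq0$. Since all gates are on in $J_l(\xi)$, the vector $v$ maximizes $\langle\cdot,z\rangle$ over $V$. By (4.3),
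$$\Big\|\frac z{\|z\|}-v\Big\|\le\sqrt{0.02},\qquad\text{while}\qquad\Big\|v-\frac{e_\sigma}{\sqrt D}\Big\|<\sqrt{0.08}.$$
Since $\sqrt{0.02}+\sqrt{0.08}=\sqrt{0.18}$, the vector $z$ is aligned with $\sigma$, contrary to hypothesis.

It follows that $p$ is attained in a slot where the lists agree, and the conclusions follow. □

**Proof of the lower bound in Theorem 2.4.** Choose $\sigma$ and $\xi$ uniformly and independently. Consider first a deterministic algorithm that makes fewer than $N$ calls. By padding, we may assume that it makes exactly $N-1$. We regard its output as an $N$-th query, of type (M).

In the *reference run*, the $l$-th query is answered according to $J_l(\xi)$. (On histories that no problem produces, define the algorithm arbitrarily.) The $l$-th query of this run depends only on $\xi_1,\dots,\xi_{l-1}$. It is therefore independent of $\sigma$ and $\xi_l$. Call this query *lucky* in either of two cases:

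- it is of type (M), and its point $x$ violates a hypothesis of Lemma 4.5;
- it is of type (E), and it probes a slot in which $I(\sigma,\xi)$ and $J_l(\xi)$ differ.

Condition on $\xi_1,\dots,\xi_{l-1}$. The $M$ possible values of $u_l$ are spaced $\lambda^l$ apart, so at most one of them satisfies $|u-u_l|<\lambda^l/2$. By Lemma 4.4, a query of type (M) is lucky with probability at most $1/M+q^{-D/25}$.

For a query of type (E), there are three cases.

- A gate $v$ differs only if $v$ is aligned with $\sigma$. This has probability at most $q^{-D/25}$.
- A slot in (S) differs only if $\omega=\sigma$. This has probability $q^{-D}$.
- A slot in (U) differs only if $\zeta$ is a prefix of $\xi$ of length greater than $l$. This forces $\zeta_l=\xi_l$, which has probability $1/M$.

The probability that some query is lucky is therefore at most

$$N\big(1/M+q^{-D/25}\big)\le1/2.\tag{4.7}$$

Suppose that no query is lucky. By Lemmas 4.5 and 4.1(c), and induction on $l$, the run on $I(\sigma,\xi)$ coincides with the reference run. By Lemma 4.5, its output $\hat x$ satisfies $\psi(\hat x)>0$. Since $\psi$ is $102$-Lipschitz, $\psi>-102$ on the closed unit ball about $\hat x$. By Lemma 4.3, this ball contains no point that is $\epsilon'$-stationary or $\epsilon'$-critical, for any $\epsilon'<\mu$.

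A randomized algorithm is a mixture of deterministic ones. By averaging, if it makes fewer than $N$ calls, then it succeeds with probability at most $1/2$ on some hard list.

It remains to normalize. Each hard list has $\psi(0)\le1$ and $\inf\psi\ge-102$. Divide $\phi$ and $f$ by $7K=721$. By Lemma 4.1(a), Assumption 2.1 then holds with all constants equal to one. The number $\mu$ becomes $\mu/721>1/(2\cdot10^9\sqrt D)$.

Given $\epsilon$, take $D=\lfloor(2\cdot10^9\epsilon)^{-2}\rfloor$, so that $\epsilon<\mu/721$. Choose $\epsilon_0$ so that $D\ge150$ whenever $\epsilon\le\epsilon_0$. Then $q^{D/50}\ge8$, and

$$N\ge q^{D/25}/8\ge q^{D/50}\ge q^{c/\epsilon^2}$$

for an absolute constant $c>0$. Finally, $n=qD+2=O(r/\epsilon^2)$. □

## 5 Conversions and Explicit Examples

### 5.1 Conversions into ordinary problems

Theorem 2.4 limits every conversion that works through the oracle, whatever its form and however many variables it adds.

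**Corollary 5.1.** *Let $r\ge1$ and $\epsilon\le\epsilon_0$. Suppose that a procedure assigns to each normalized hard problem of Section 4 an ordinary problem that satisfies Assumption 2.1 with common constants $\bar\Delta,\bar L,\bar\rho$. Suppose further that:*

**(a)** *at any point, the max-function of the ordinary problem, and the outer gradient of its objective at one inner maximizer, can be computed with at most $Q$ oracle calls for* **P**;

**(b)** *a fixed map sends every point within distance $\bar\delta$ of an $\bar\epsilon$-stationary point of the ordinary problem to a point within distance $1$ of an $\epsilon$-critical point of* **P**.

*Then, with $\bar R\triangleq\min\{\bar\delta,\bar\epsilon/(2\bar\rho)\}$,*

$$Q\Big(1+\frac{2\bar\Delta}{\bar\epsilon\bar R}\Big)\Big\lceil\frac{64\bar L^2}{\bar\epsilon^2}\Big\rceil\ge(r+1)^{c/\epsilon^2}.\tag{5.1}$$

**Proof.** Apply Algorithm 3.1 to the ordinary problem, and map its output back. By Theorem 3.3 with $r=0$, this uses at most the number of calls on the left of (5.1). Now apply Theorem 2.4. □

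Thus at least one of $Q,\bar\Delta,\bar L,\bar\rho,1/\bar\epsilon,1/\bar\delta$ is exponentially large in $1/\epsilon^2$. Conversions that preserve exact solutions are not excluded. They cannot also preserve near-stationarity at polynomial cost in this model.

### 5.2 Explicit problems with one coupling constraint

The lists of Section 4 are very long, and they contain extremely small numbers. For $\epsilon$-stationarity, the difficulty persists without these features, and for algorithms that can read all the data.

Call a list *small* if $r=1$, all coefficients are integers, the bound $K=6$ is valid, and one plain slot holds the constant $-6$. The exponential time hypothesis (ETH) [9] asserts that, for some $c_0>0$, satisfiability of 3-CNF formulas in $D$ variables cannot be decided in time $2^{c_0D}$ times a polynomial.

**Theorem 5.2.** *Consider the following task: given a small list and an integer $1/\epsilon$, compute a rational point within distance $1$ of an $\epsilon$-stationary point.*

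**(a)** *The task can be solved in time $2^{O(1/\epsilon^2)}$ times a polynomial in the input length.*

**(b)** *Unless $\mathrm P=\mathrm{NP}$, it cannot be solved in time polynomial in the input length and $1/\epsilon$.*

**(c)** *Under ETH, there is a $c_1>0$ such that it cannot be solved in time $2^{c_1/\epsilon^2}$ times a polynomial in the input length.*

**Proof.** (a) Run Algorithm 3.1 with $L=6$ and $R=1$, using the two pieces of an active slot in place of the functions $a^k(\cdot,y(w))$. These pieces are affine, so Lemma 3.2 applies. Both are at least $\psi(w)$ at $w$, and one of them is at most $\psi(x^*)$ at $x^*$. Hence the proof of Theorem 3.3 applies, with $\Delta=12$. All iterates are integer vectors multiplied by the rational number $\gamma$.

(b), (c) Given a 3-CNF formula in $D$ variables, let $x=(t,z)\in\mathbb R\times\mathbb R^D$. Represent the two literals of variable $i$ by $z^i$ and $-z^i$. Form a small list with:

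- the constant $-6$;
- for each $i$, a fork with the pieces $3t-z^i$ and $3t+z^i$;
- the plain slots $\pm z^i-5t$;
- for each clause, with literals $\chi_1,\chi_2,\chi_3$, the plain slot $-\chi_1-\chi_2-\chi_3-5t$.

Then $\psi=\max\{-6,\Phi\}$, where $\Phi$ is positively homogeneous and Lipschitz with constant at most $\sqrt{34}<6$.

Let $\sigma\in\{-1,1\}^D$ be any vector with $\sigma_iz^i=|z^i|$ for all $i$, regarded as a truth assignment. There are two cases.

If $\sigma$ satisfies the formula, let $d=(1,4\sigma)$. Along $d$, the pieces $3t-\sigma_iz^i$ and all nonconstant plain pieces have derivative at most $-1$. Hence

$$\Phi(x+sd)\le\Phi(x)-s\quad\text{for all }s\ge0,\qquad\|d\|\le5\sqrt D.\tag{5.2a}$$

If $\sigma$ violates a clause, then each literal of this clause equals some $-|z^i|$. The forks give $|z^i|\ge3t-\Phi(x)$. The slot of the clause therefore gives $\Phi(x)\ge3(3t-\Phi(x))-5t$, that is, $\Phi(x)\ge t$. Also $\Phi(x)\ge|z^i|-5t\ge-5t$ for all $i$. It follows that

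$$|t|\le\Phi(x),\qquad\|z\|_\infty\le6\Phi(x),\qquad\|x\|\le7\sqrt D\,\Phi(x).\tag{5.2b}$$

If the formula is unsatisfiable, (5.2b) holds everywhere, and so $\psi\ge0$.

Suppose that the formula is satisfiable, and let $\psi(x)>-6$. If $\sigma$ can be chosen to satisfy the formula, then (5.2a) gives descent at rate at least $1/(5\sqrt D)$. Otherwise $x\ne0$, and by (5.2b) and homogeneity the direction $-x$ gives descent at rate at least $1/(7\sqrt D)$. Thus, for $\epsilon=1/(8\lceil\sqrt D\rceil)$, every $\epsilon$-stationary point has $\psi=-6$. Every point within distance $1$ of such a point has $\psi<0$.

The sign of $\psi$ at the output therefore decides satisfiability. Since $1/\epsilon^2\le256D$, both (b) and (c) follow. □

## 6 Conclusions

For uniformly calm problems with normalized smoothness bounds, the oracle complexity of approaching an $\epsilon$-stationary point is $(r+1)^{\Theta(1/\epsilon^2)}$ when there are $r\ge1$ coupling constraints. It is polynomial when there are none. Generalized min-max problems thus occupy a level strictly between ordinary ones and general Lipschitz minimization, for which no dimension-free bound exists [10]. The uniform form of the stability hypothesis of Polak and Royset gives a polynomial bound for fixed $r$. No method in our model retains such a bound under calmness and the MFCQ alone.

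The lower bounds have three limitations. First, they concern proximity to an approximately stationary point. They do not apply to weaker certificates, such as a small convex combination of nearby gradients, which randomized methods find at polynomial cost for Lipschitz functions [22]. Second, our hard inner problems are nonconvex and violate the linear independence constraint qualification at some points. Third, for explicitly given data we have proved hardness only for $\epsilon$-stationarity. The complexity of approaching $\epsilon$-critical points of small lists is not settled here.
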